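# The Communication Cost of Subspace Clustering of Subspaces: Tight Bounds for a Fixed Number of Gaussian Views and Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace Clustering of Subspaces (SCoS) groups tall matrices, called views, by the subspaces that their column spaces share. We determine how many bits this takes when each view is held by a different node. Consider a fixed number of noiseless Gaussian views of size $N\times M$, where views in the same cluster share $L$ dimensions, and a fixed number $T$ of broadcast rounds. We prove that the nodes can learn their clusters only if the message length is at least of order
$$\min\Big\{M^2/L^2,\ M\big(\sqrt M/L\big)^{1/T}\Big\}.$$
The bound holds for every $N$ and for arbitrary encoders. Simple protocols attain it once $N$ exceeds a constant multiple of the same quantity. One shared direction then costs $\Theta(M^{3/2})$ bits in one round, $\Theta(M^{5/4})$ in two, and $\Theta(M^{1+1/(2T)})$ in $T$. When $L\ge\sqrt M$, a fixed number of extra rounds saves at most a constant factor.

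**Keywords:** Subspace Clustering of Subspaces, Canonical Correlation Analysis, Sensor Networks, Communication Complexity

## I. Introduction

Multichannel recordings made at different places often contain common signals. Finding out which sensors observe the same sources is a first step toward processing their data jointly. Since the recordings are long, one would like to do this without transmitting them.

Karakasis and Sidiropoulos [1] formulate this grouping problem as Subspace Clustering of Subspaces (SCoS). They give identifiability conditions and algorithms whose cost per iteration is linear in the ambient dimension $N$. One of their motivations is to save bandwidth in wireless sensor networks [2], although they do not analyze communication. In a network, their method would either collect $NM$ numbers per view, or exchange $NL$ numbers per view and cluster in each step of Orthogonal Iteration. Random projection reduces a view to $O(M^2)$ numbers [3]. We ask how far any method can reduce these costs.

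Known results do not settle this question. Quadratic lower bounds hold for subspace intersection over finite fields [4], and for finding a vector nearly orthogonal to two real subspaces that almost fill the ambient space [5]. Neither applies to tall random views. For coordinate subspaces, the problem becomes set disjointness, where $T$ messages cost $M$ times a $T$-fold iterated logarithm of $M$ [6]. Detecting a scalar correlation $\rho$ costs $\Theta(\rho^{-2})$ bits, with or without interaction [7], and [8] treats a vector at one node and a scalar at the other. In SCoS, the correlated directions are unknown at both ends.

The closest precedent for one round is the vector-in-subspace problem [9]. In a variant, the rate $\sqrt M/\varepsilon$ arises for estimating the squared projection of a unit vector on an $M$-dimensional subspace to within $\varepsilon$ [10]. With $\varepsilon=L/M$, this agrees with our one-round rate for $L\le\sqrt M$, but it does not constrain a sender who holds a whole subspace. Trade-offs with the number of rounds are known for graph problems [11], and for spectral problems when the algorithm is restricted to linear measurements [12], [13]. We know of no earlier lower bound that is superlinear in $M$ for tall random views.

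In this paper, we determine the cost for a fixed number of noiseless Gaussian views and a fixed number $T$ of rounds. It is of order
$$b_T(M,L):=\min\Big\{M^2/L^2,\ M\big(\sqrt M/L\big)^{1/T}\Big\}.\tag{1}$$
First, we prove the lower bound, for every $N$ and every protocol. Second, we attain it when $N$ is at least a constant multiple of (1). For $L\le\sqrt M$, the protocol is a power method that transmits only signs. Finally, we derive the memory needed to detect a direction shared by two such views in a fixed number of passes.

The main step of the proof lengthens each message slightly, so that the set of views consistent with it becomes regular in a sense defined below. This strategy comes from density-restoring partitions [14] and the clean-up of protocols in [15]. Our potential function is modeled on the characterization of strong data processing in [16]. Proposition 2 is a Gaussian version, for frames, of the sampling principle of [9]. The round-by-round truncation of likelihoods is in the spirit of [12].

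**Notation:** Logarithms are natural. The positive constants $C,c$ are absolute, and $C_K,c_K$ depend only on the number of views $K$. Their values may change between occurrences. A Gaussian matrix has independent standard normal entries. Its law is $\mu$ for size $N\times M$ and $\gamma$ for size $N\times L$. We write $\mathbb E_A$ for expectation under $\mu$ conditioned on $A$, and $x_+=\max(x,0)$.

## II. Preliminaries

This section states the standard facts used in the proofs.

### A. Relative Entropy

If $Q$ is a product measure, then $\mathrm{KL}(P\|Q)$ is at least the sum of the divergences between corresponding marginals. We call this superadditivity. For $h>0$ with $\mathbb E_Qh=1$,
$$\mathrm{KL}(P\|Q)\ge \mathbb E_P\log h.\tag{2}$$
If $P=pP'+(1-p)P''$ and the divergences are finite, then
$$p\,\mathrm{KL}(P'\|P)\le p\,\mathrm{KL}(P'\|Q)+(1-p)\,\mathrm{KL}(P''\|Q)-\mathrm{KL}(P\|Q).\tag{3}$$
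Indeed, the two sides differ by $(1-p)\mathrm{KL}(P''\|P)$.

### B. Two Gaussian Inequalities

Let $w_j$ be the squared norm of the degree-$j$ Hermite component of a function $g$. If $x,x'$ are jointly Gaussian standard vectors with cross-covariance $\theta I$, then $\mathbb E\,g(x)g(x')=\sum_j\theta^jw_j$. Hypercontractivity [17] gives
$$\sum_{j\ge0}\theta^jw_j\le\|g\|_{1+\theta}^2,\qquad 0\le\theta\le1.\tag{4}$$

We also use a form of the Brascamp–Lieb inequality [18, Theorem 1]. Let $z_1,\dots,z_\ell$ be jointly Gaussian standard vectors whose joint covariance is at most $aI$. Then, for every measurable set $E$,
$$\Pr(z_1,\dots,z_\ell\in E)\le\Pr(z_1\in E)^{\ell/a}.\tag{5}$$

### C. Random Frames

A frame is a matrix with orthonormal columns. If $V$ is a Gaussian $M\times L$ matrix, then $V(V^\top V)^{-1/2}$ is a uniform frame. A coordinate $\theta$ of a uniform unit vector in $\mathbb R^n$ is symmetric and satisfies
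$$\mathbb E\,e^{\lambda\theta}\le e^{\lambda^2/(2n)}.\tag{6}$$

## III. Theory

We first specify the model and the protocols. We then prove four propositions and combine them into the lower bound.

### A. Generative Model

Fix $1\le L\le M$ and a partition $\mathcal I$ of $\{1,\dots,K\}$, and let $r(k)$ be the cluster of $k$. Node $k$ observes
$$X_k=[\,G_{r(k)}\ \ H_k\,]\,Q_k.\tag{7}$$
Here $G_r\in\mathbb R^{N\times L}$ and $H_k\in\mathbb R^{N\times(M-L)}$ are Gaussian, $Q_k$ is a uniform orthogonal matrix, and all are independent. We write $P_{\mathcal I}$ for the resulting law, and $P_0$ for the law of $K$ independent views.

For $N>M$, orthonormalizing the blocks and absorbing the change into $Q_k$ gives the model of [1]. If $N\ge KM$, the blocks are almost surely linearly independent. The dimension and Kruskal-rank conditions of [1, Theorem 1] then hold whenever every cluster has at least two members.

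Put $W_k=Q_k^\top[\,I_L\ \ 0\,]^\top$. Then $X_k$ has law $\mu$, the frame $W_k$ is uniform and independent of $X_k$, and $G_{r(k)}=X_kW_k$. Let $(X,W)$ denote a copy of $(X_k,W_k)$. For $\mu(A)>0$, define
$$f_A(G):=\frac{\Pr(X\in A\mid XW=G)}{\mu(A)}.$$
This is the density, relative to $\gamma$, of the shared block given that the view lies in $A$.

### B. Problem Formulation

A *$(T,B)$-protocol* has $T\ge1$ rounds, and in each round every node broadcasts $B\ge1$ bits. A message may be any measurable function of the sender's view, the broadcasts of earlier rounds, and shared or private randomness independent of the data.

At the end, each node uses its own view and all broadcasts to name the members of its cluster. The protocol *succeeds* if, for every partition, all nodes are correct with probability at least $2/3$.

### C. What a Message Reveals About the Shared Block

The first proposition controls the far tail of $f_A$. We need the tail because earlier messages may have drawn attention to rare values of the shared block.

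**Proposition 1.** *Let $\mu(A)\ge e^{-J}$, $s>0$ and $s+L\le M$. Put $D=64s+128(J+1)(s+L)/M$. Then*
$$\int_{\{f_A>e^D\}}f_A\,d\gamma\le e^{-s}.$$

*Proof.* Let $E=\{f_A>e^D\}$, so that $\gamma(E)<e^{-D}$. Suppose that $\Pr(XW\in E\mid X\in A)>e^{-s}$.

Take $\ell=\lfloor M/(s+L)\rfloor$ independent uniform $M\times L$ frames $V_1,\dots,V_\ell$, independent of $X$, and put $V=[V_1\cdots V_\ell]$. For fixed unit vectors $u,v$, inequality (6) gives $\Pr(u^\top Vv>4)\le e^{-8M}$. Since $\ell L\le M$, both unit spheres have $1/4$-nets of size at most $9^M$. Hence
$$\Pr(\|V\|>8)\le81^Me^{-8M}\le e^{-M}.$$

Given $X$, the events $XV_j\in E$ are independent and equally likely. Jensen's inequality and $s\ell\le M-1$ yield
$$\Pr\big(X\in A,\ \|V\|\le8,\ XV_j\in E\text{ for all }j\big)\ge\mu(A)\big(e^{-s\ell}-e^{-M}\big)\ge e^{-J-1-s\ell}.$$
For fixed $V$ with $\|V\|\le8$, the Gaussian matrices $XV_j$ have joint covariance at most $64I$. By (5), the left side is at most $\gamma(E)^{\ell/64}$. As $\ell\ge M/(2s+2L)$, we obtain
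$$\log(1/\gamma(E))\le64s+64(J+1)/\ell\le D,$$
a contradiction. ∎

### D. What a Node Can Detect

A node's likelihood ratio is an average over the possible positions of the shared block within its view. We first show that this average changes little when restricted to a random subspace.

**Proposition 2.** *Let $d\ge2L$ and $D\ge1$. Let $h:\mathbb R^{M\times L}\to[0,e^D]$ have Gaussian mean one. For a Gaussian $M\times d$ matrix $\Omega$ and a uniform $d\times L$ frame $\Xi$, put $\rho(\Omega)=\mathbb E_\Xi\,h(\Omega\Xi)$. Then, for an absolute constant $C_0$,*
$$\mathbb E(1-\rho)_+\le C_0\sqrt{D(D+L)/d}.$$

*Proof.* We begin with one column. Let $\Omega'$ be a Gaussian $M\times n$ matrix with first column $\omega$. Let $\Phi(\Omega')\in[0,1]$ be invariant under right multiplication by orthogonal matrices, and put $\psi(\omega)=\mathbb E[\Phi\mid\omega]-\mathbb E\Phi$.

Take $u\ge1$ and a set $S\subset\mathbb R^M$ of Gaussian measure at least $e^{-u}$. Let $g$ be its indicator divided by its measure. Put $\bar g(\Omega')=\mathbb E_\xi\,g(\Omega'\xi)$, where $\xi$ is a uniform unit vector. By invariance,
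$$\big|\mathbb E[\psi\mid\omega\in S]\big|=\big|\mathbb E\,\Phi\,(\bar g-1)\big|\le\|\bar g-1\|_2.$$
Let $\theta$ be the inner product of two independent copies of $\xi$, and let $w_j$ be the Hermite weights of $g$. Since $w_0=1$ and $\mathbb E\theta=0$,
$$\|\bar g-1\|_2^2=\mathbb E\sum_{j\ge2}\theta^jw_j.$$

Inequality (4) gives $\sum_ja^jw_j\le e^{2ua}$ for $a\in[0,1]$. Use $a=1/u$ when $|\theta|\le1/u$, and $a=|\theta|$ otherwise. In both cases,
$$\sum_{j\ge2}|\theta|^jw_j\le(u\theta)^2e^{2+2u|\theta|}.$$
For $u\le\sqrt n$, the expectation of this bound is at most $Cu^2/n$ by (6). Therefore $|\mathbb E[\psi\mid\omega\in S]|\le Cu/\sqrt n$. The same holds for $u>\sqrt n$, since $|\psi|\le1$.

Applying this to the upper and lower level sets of $\psi$ gives $\Pr(|\psi|>Cu/\sqrt n)\le2e^{-u}$ for all $u\ge1$. Thus $\psi$ is centered and subexponential, and
$$\mathbb E\,e^{\lambda\psi}\le e^{C\lambda^2/n}\quad\text{for }|\lambda|\le c\sqrt n.\tag{8}$$

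Now let $\Phi=\mathbf 1\{\rho(\Omega)>1\}$, which is right-invariant. Let $\Omega_L$ consist of the first $L$ columns of $\Omega$, and put $\phi=\mathbb E[\Phi\mid\Omega_L]-\mathbb E\Phi$. Since $\mathbb E\rho=1$, invariance gives
$$\mathbb E(1-\rho)_+=\mathbb E\,\Phi\,(\rho-1)=\mathbb E\,h(\Omega_L)\phi.$$
Reveal the $L$ columns one at a time. At each step, $\Phi$ is invariant under rotations of the $n\ge d/2$ unrevealed columns. So (8) applies conditionally to each martingale increment, and $\mathbb E\,e^{\lambda\phi}\le e^{CL\lambda^2/d}$ for $0<\lambda\le c\sqrt d$. By Jensen's inequality,
$$\lambda\,\mathbb E\,h\phi\le\log\mathbb E\,he^{\lambda\phi}\le D+CL\lambda^2/d.$$
Taking $\lambda=c\sqrt{dD/(D+L)}$ completes the proof. ∎

In an interactive protocol, a node's view is conditioned on its own earlier messages, and the other nodes adapt to those messages. We therefore need a property of the conditioning set that protects against all possible replies at once.

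Fix $D\ge1$, $0<\eta\le1/4$ and an integer $1\le d\le M$. The *sketch* of a view $X$ is the pair $(\Omega,X\Omega)$, where $\Omega$ is an independent Gaussian $M\times d$ matrix. Let $Z_A$ be its law given $X\in A$, and $Z$ its unconditional law. Put $p_0=\eta e^{-D}$.

**Definition 1.** A set $A$ of positive measure is *regular* if every $A'\subseteq A$ with $p=\mu(A')/\mu(A)\ge p_0$ satisfies
$$\mathrm{KL}(Z_{A'}\|Z_A)\le\eta\big(\log(1/p)+2\big).$$

**Proposition 3.** *Suppose that $q\ge1$ and $d\le\eta M/(2q+2)$. Then the whole space is regular. Moreover, every set $S$ of positive measure contains a regular set $A$ with $\mu(A)\ge\mu(S)^{1+1/q}$.*

*Proof.* Put $\kappa=\eta/(q+1)$. Take $\lfloor M/d\rfloor\ge1/\kappa$ disjoint blocks $O_j$ of $d$ columns from a uniform orthogonal matrix. Given these blocks, the matrices $XO_j$ are independent under $\mu$. Given $\Omega$, observing $X\Omega$ is equivalent to observing $X$ on the column space of $\Omega$, which has the same law as that of each $O_j$. Superadditivity, averaged over the orthogonal matrix, gives for every set $A$
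$$0\le\mathrm{KL}(Z_A\|Z)\le\kappa\log(1/\mu(A)).\tag{9}$$
This proves the first claim.

For the second, define
$$F(A)=\mathrm{KL}(Z_A\|Z)-\eta\log(1/\mu(A))\le0.$$
Choose $A\subseteq S$ such that $F(A)\ge F(S)$ and $F(A)$ is within $\eta p_0$ of the supremum over subsets of $S$. By (9),
$$(\eta-\kappa)\log(1/\mu(A))\le-F(A)\le-F(S)\le\eta\log(1/\mu(S)).$$
This is the required bound on $\mu(A)$.

Let $A'\subset A$ have relative measure $p\in[p_0,1)$, and put $A''=A\setminus A'$. Both $F(A')$ and $F(A'')$ are at most $F(A)+\eta p_0$. Substituting in (3) gives
$$p\,\mathrm{KL}(Z_{A'}\|Z_A)\le\eta\Big(p\log\frac1p+(1-p)\log\frac1{1-p}+p_0\Big).$$
The last two terms in parentheses are each at most $p$. The case $p=1$ is trivial, so $A$ is regular. ∎

**Proposition 4.** *Suppose that $d\ge2L$ and $C_0\sqrt{D(D+L)/d}\le\eta$. Let $A$ be regular, let $f:\mathbb R^{N\times L}\to[0,e^D]$, and put $\Psi(X)=\mathbb E_Wf(XW)$. If $\mathbb E_A\Psi=1$, then*
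$$\mathbb E_A(1-\Psi)_+\le200\eta.$$

*Proof.* The quantity
$$\widetilde\Psi=\mathbb E_\Xi\,f\big(X\Omega\Xi\,(\Xi^\top\Omega^\top\Omega\Xi)^{-1/2}\big)$$
is a function of the sketch, and $\mathbb E_\Omega\widetilde\Psi=\Psi(X)$. Hence $(1+\widetilde\Psi)/2$ has mean one under $Z_A$.

Fix $y\ge1$ and a view with $\Psi(X)>y$. Apply Proposition 2 to $h(V)=f(XV(V^\top V)^{-1/2})/\Psi(X)$. It shows that $\rho=\widetilde\Psi/\Psi(X)$ satisfies $\mathbb E_\Omega\min(\rho,1)\ge1-\eta$. By concavity, $\log(1+y\rho)\ge\min(\rho,1)\log(1+y)$. Therefore
$$\mathbb E_\Omega\log\frac{1+\widetilde\Psi}2\ge(1-\eta)\log(1+y)-\log2\ge\frac12\log\frac{1+y}2-\eta.$$

Let $p(y)$ be the relative measure of $A\cap\{\Psi>y\}$ in $A$. If $p(y)\ge p_0$, then (2) and regularity give
$$\frac12\log\frac{1+y}2-\eta\le\eta\big(\log(1/p(y))+2\big).$$
So $p(y)\le p_0+e^3((1+y)/2)^{-1/(2\eta)}$ for all $y\ge1$. Since $\Psi\le e^D$ and $\mathbb E_A\Psi=1$,
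$$\mathbb E_A(1-\Psi)_+=\int_1^{e^D}p(y)\,dy\le\eta+\frac{4e^3\eta}{1-2\eta}\le200\eta.\qquad∎$$

### E. The Lower Bound

**Theorem 1.** *For each $K\ge2$ there is $c_K\in(0,1)$ such that the following holds in model (7), for all $N$, $T$ and $1\le L\le M$. Suppose that, after a $(T,B)$-protocol, some node can distinguish two given partitions with error at most $1/3$ under each. Then*
$$B\ge c_K^T\,b_T(M,L).$$
*If also $L\le c_K^T\sqrt M$, then $B\ge c_KT^{-2}\,b_T(M,L)$. In particular, these bounds apply to every successful protocol.*

*Proof.* Set
$$q=KT,\quad\epsilon=\frac1{80q^2},\quad\eta=\frac\epsilon{200},\quad d=\Big\lfloor\frac{\eta M}{2q+2}\Big\rfloor,\quad J=C_1q^2B,\quad\beta=\frac{J+1}M,$$
where $C_1$ is a large absolute constant. Starting from $D_0=0$, define the increasing sequences
$$s_t=KD_t+\log(1/\epsilon),\qquad D_t=64s_{t-1}+128\beta(s_{t-1}+L).\tag{10}$$
Assume for now that
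$$s_T(s_T+L)\le cM/q^7.\tag{11}$$
For small enough $c$, this implies $s_T+L\le M$, as well as the conditions on $d$ in Propositions 3 and 4 with $D=s_T$.

We show that, for every partition $\mathcal I$, the laws under $P_{\mathcal I}$ and $P_0$ of everything a node observes are within total variation distance $1/10$. It suffices to prove this for each value of the random seeds, so we take the protocol to be deterministic. The data consistent with a transcript then form a box $A_1\times\dots\times A_K$. A box with a null side has probability zero under both laws and is ignored.

*Step 1: Making the sides regular.* We lengthen the messages round by round. Suppose that the modified protocol has $n_{t-1}$ boxes before round $t$. A box and an original round-$t$ message of node $k$ determine a set $S$ containing $X_k$. There are at most $n_{t-1}2^B$ such sets. Put $x=\log(n_{t-1}2^B/\epsilon)$.

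Using Proposition 3, remove regular subsets from $S$ until the remainder has measure at most $e^{-x}$. Each removal takes at least a fraction $e^{-x/q}$ of what is left. So $S$ is divided into at most
$$xe^{x/q}+2\le2q\,e^{2x/q}$$
parts, including the remainder. The node appends to its message the index of the part containing $X_k$. Since $X_k$ has law $\mu$, it lies in one of this round's remainders with probability at most $\epsilon$. Otherwise its new side is regular.

The numbers $y_t=\log(n_t/\epsilon)$ satisfy $y_0=\log(1/\epsilon)$ and
$$y_t\le(1+2/T)\,y_{t-1}+3KB+K\log(2q).$$
Hence $y_T\le e^2\big(\log(1/\epsilon)+3qB+q\log(2q)\big)\le J$. We work with the modified protocol from now on. Its transcript determines the original one.

*Step 2: Bounding the information on the shared blocks.* Let $A_k^t$ be the side of node $k$ after round $t$. Let $\mathcal E$ be the event that $f_{A_k^t}(G_{r(k)})>e^{D_t}$ for some $k$ and $t$. We claim that
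$$P_{\mathcal I}(\mathcal E)\le2q\epsilon.\tag{12}$$

Fix $k$ and $t\ge1$. We bound the probability that the first violation occurs in round $t$ and involves node $k$. The event $\mu(A_k^t)<e^{-J}$ has probability at most $n_te^{-J}\le\epsilon$.

Next, consider the transcript of the first $t-1$ rounds together with the round-$t$ message of node $k$. Its boxes $\mathbf A$ partition the data space, and their sides are $A_k^t$ and $A_l^{t-1}$ for $l\ne k$. The views are independent given the shared blocks. So the joint law of the box and the shared blocks is
$$P_0(\mathbf A)\prod_lf_{A_l}(G_{r(l)})\prod_r\gamma(dG_r).$$
If there was no earlier violation, the factors with $l\ne k$ have product at most $e^{KD_{t-1}}$. By Proposition 1, the boxes with $\mu(A_k^t)\ge e^{-J}$ therefore contribute at most
$$\sum_{\mathbf A}P_0(\mathbf A)\,e^{KD_{t-1}}e^{-s_{t-1}}\le\epsilon.$$
Summing over $k$ and $t$ proves (12).

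*Step 3: Adding one view to a transcript.* Order the $q$ messages by round, and arbitrarily within a round. Let $\Pi$ be any initial segment. Write $\Delta(\cdot)$ for the total variation distance between the laws of a variable under $P_{\mathcal I}$ and $P_0$. We claim that, for every $k$,
$$\Delta(\Pi,X_k)\le\Delta(\Pi)+(2q+2)\epsilon.\tag{13}$$

For each box $\mathbf A$ of $\Pi$, put $\hat f_l=f_{A_l}\mathbf 1\{f_{A_l}\le e^{D_T}\}$, and define
$$f(G)=\mathbb E\Big[\prod_{l\ne k}\hat f_l(G_{r(l)})\ \Big|\ G_{r(k)}=G\Big],\qquad\Psi(X)=\mathbb E_Wf(XW),\qquad a=\mathbb E_{A_k}\Psi.$$
In the first expectation, the box is fixed and the shared blocks are independent Gaussian matrices. Thus $f\le e^{KD_T}$.

For $S\subseteq A_k$, the quantity $\prod_{l\ne k}\mu(A_l)\int_S\Psi\,d\mu$ is the $P_{\mathcal I}$-probability that the data lie in $\mathbf A$, that $X_k\in S$, and that no factor with $l\ne k$ is truncated. This has two consequences. The likelihood ratio of $(\Pi,X_k)$ is at least $\Psi(X_k)$, and $P_0(\mathbf A)\,a\ge P_{\mathcal I}(\mathbf A\cap\mathcal E^c)$. Together with (12), they give
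$$\Delta(\Pi,X_k)\le\sum_{\mathbf A}P_0(\mathbf A)\,\mathbb E_{A_k}(1-\Psi)_+,\qquad\sum_{\mathbf A}P_0(\mathbf A)(1-a)_+\le\Delta(\Pi)+2q\epsilon.$$

If $A_k$ is regular, then
$$\mathbb E_{A_k}(1-\Psi)_+\le(1-a)_++\epsilon.$$
This is immediate when $a<\epsilon$. When $a\ge\epsilon$, we have $f/a\le e^{s_T}$, and it follows from Proposition 4 and the inequality $(1-\Psi)_+\le(1-a)_++(1-\Psi/a)_+$. By Step 1, the boxes in which $A_k$ is not regular have total $P_0$-probability at most $\epsilon$. This proves (13).

Each message is a function of the preceding transcript and one view. Apply (13) once for each message, and once more for the view of the deciding node. The final distance is at most $(q+1)(2q+2)\epsilon\le1/10$.

Under any two partitions, the laws of that node's observations are therefore within distance $1/5$. Distinguishing them with error $1/3$ requires distance at least $1/3$. So (11) must fail.

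*Step 4: Solving the recursion.* Powers of $q$ and of $\log(1/\epsilon)$ can be absorbed into $C_K^T$.

If $\beta\ge1$, then (10) gives $s_t+L\le CK\beta(s_{t-1}+L)$, so $s_T+L\le(C_K\beta)^TL$. The failure of (11) implies $\beta\ge c_K(\sqrt M/L)^{1/T}$.

If $\beta<1$, then (10) gives $s_t+\beta L\le CK(s_{t-1}+\beta L)$. Hence $s_T(s_T+L)\le C_K^T(L+\beta L^2)$, and the failure of (11) implies
$$L/M+\beta M(L/M)^2\ge c_K^T.$$
Since $\beta M\ge1$, it follows that $\beta M\ge c_K^TM^2/L^2$, with a smaller constant. As $\beta<1$, this case also forces $L^2>c_K^TM$.

Finally, $\beta M\le C_KT^2B$. Both assertions follow after decreasing $c_K$. ∎

The recursion explains the exponent. When $B\ge M$, the first round reveals about $LB/M$ nats about a shared block, and each later round multiplies this by at most about $B/M$. A node notices nothing until the total reaches about $\sqrt M$.

The theorem holds for arbitrarily large $N$, where the blocks are nearly orthogonal. The cost is therefore not caused by poor conditioning or a lack of identifiability. The bound also persists if independent noise is added to the views, since the nodes could add it themselves.

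## IV. Methods

We now match the lower bound with two tests. Each transmits one bit per row that it uses.

**Theorem 2.** *For each $K\ge2$ there is $C_K$ such that, in model (7), a deterministic $(T,B)$-protocol succeeds whenever $B=\lceil C_KT\,b_T(M,L)\rceil$ and $N\ge TB$.*

*Proof.* Put $\delta=1/(3K^2)$. It suffices to give a test for two nodes, with $T$ alternating messages, whose last receiver decides with error at most $\delta$ whether they share a cluster. Every pair runs two copies in parallel, one started by each node. This multiplies the message length by $K-1$, and a union bound applies.

Let $x_i,y_i\in\mathbb R^M$ be the rows of the views of the sender $k$ and the receiver $l$. Given $Q_k$ and $Q_l$, the pairs $(x_i,y_i)$ are independent and jointly Gaussian, with standard marginals. The matrix $\mathbb E\,y_ix_i^\top$ equals $W_lW_k^\top$ within a cluster and zero otherwise.

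### A. Large Shared Dimension

Suppose that $L\ge\sqrt M$. The sender transmits $\sigma_i=\operatorname{sign}(\|x_i\|^2-M)$ for $m$ rows, and the receiver averages $\sigma_i(\|y_i\|^2-M)$.

Each term has variance at most $2M$. Its mean is zero for different clusters. Within a cluster, the conditional mean of $\|y_i\|^2-M$ given $\|x_i\|$ is $(L/M)(\|x_i\|^2-M)$. Each term then has mean
$$(L/M)\,\mathbb E\big|\|x_i\|^2-M\big|\ge cL/\sqrt M.$$
By Chebyshev's inequality, $m=\lceil C_KM^2/L^2\rceil$ suffices. Any later messages forward the decision.

### B. Small Shared Dimension

Suppose that $L<\sqrt M$. Put
$$\nu=(\sqrt M/L)^{1/T},\qquad\tau^2=32T/\delta,\qquad m=\lceil C_K\tau^2M\nu\rceil.$$
The first sender starts with a fixed unit vector $u\in\mathbb R^M$. Each round uses $m$ fresh rows.

1. The sender transmits $\sigma_i=\operatorname{sign}\langle u,x_i\rangle$ for these rows, and one bit stating whether a flag has been raised.
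2. The receiver computes $z=m^{-1/2}\sum_i\sigma_iy_i$, and raises the flag if $\|z\|^2>M+\tau\sqrt M$.
3. The receiver sets $u=z/\|z\|$ and becomes the sender.

The test declares a common cluster if the flag was ever raised. For different clusters, $z$ is standard Gaussian in every round, so the error is at most $2T/\tau^2\le\delta$.

For a common cluster, condition on $Q_k$, $Q_l$ and the earlier rounds, and put $v=W_lW_k^\top u$. Regressing $y_i$ on $\langle u,x_i\rangle$ gives
$$z=av+\xi,\qquad a=m^{-1/2}\sum_i|\langle u,x_i\rangle|,\qquad\xi\sim\mathcal N(0,I-vv^\top).$$
By Chebyshev's inequality, with probability at least $1-16/\tau^2$,
$$a\ge\sqrt m/2,\qquad|\langle\xi,v\rangle|\le\tau\|v\|,\qquad\|\xi\|^2\ge M-\tau\sqrt M.$$
These bounds hold in all rounds with probability at least $1-\delta/2$. Assume that they do.

Let $S_t=m\|v\|^2$ in round $t$. If $S_t\ge64\tau^2$, then $a\|v\|\ge\sqrt{S_t}/2\ge4\tau$, and hence
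$$\|z\|^2\ge M-\tau\sqrt M+S_t/8,\qquad\|W_l^\top z\|\ge\frac{\langle z,v\rangle}{\|v\|}\ge\frac{\sqrt{S_t}}4.$$
If the flag is not raised, then $\|z\|^2\le M+\tau\sqrt M\le2\tau M$. The two inequalities then give
$$S_t\le16\tau\sqrt M,\qquad S_{t+1}\ge\frac{mS_t}{32\tau M}\ge\nu S_t.\tag{14}$$

Initially, $\|W_k^\top u\|^2$ is the squared length of the projection of a uniform unit vector on $L$ coordinates. It is at least $c_KL/M$ with probability at least $1-\delta/2$. For large enough $C_K$, this gives $S_1\ge64\tau^2L\nu$. If the flag were never raised, we would have $S_T\ge64\tau^2L\nu^T=64\tau^2\sqrt M$, contradicting (14). ∎

With shared randomness, the same message length suffices for every instance of the model of [1] that has common dimensions $M,L$ and mutually orthogonal blocks. Each node multiplies an orthonormal basis of its column space by a shared Gaussian matrix with $TB$ rows on the left, and by a private uniform orthogonal matrix on the right. The results follow (7) exactly.

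For fixed $K$ and $L=1$, the two theorems also determine how many rounds nearly linear communication requires. By the second bound of Theorem 1, messages of $M(\log M)^{O(1)}$ bits require $\Omega(\log M/\log\log M)$ rounds. By Theorem 2, that order suffices when $N$ is large enough. Thus no encoding can replace an iterative method, such as the Orthogonal Iteration in [1], by a bounded number of nearly linear messages.

## V. Application to Multi-Pass Canonical Correlation Analysis

Consider an algorithm that reads $X_1$ and then $X_2$, and repeats this for $p$ passes. It may compute freely on the current view, but carries only $B$ bits from one view to the next. It must decide, with error at most $1/3$, whether the views are independent or share one direction as in (7).

**Corollary 1.** *For fixed $p$ and every $N$, this task requires $B=\Omega(M^{1+1/(4p-2)})$. That order suffices when $N$ is at least a large enough constant multiple of $M^{1+1/(4p-2)}$.*

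*Proof.* The stored states form a protocol with $T=2p-1$ messages, so Theorem 1 applies with $K=2$ and $L=1$. Conversely, each step of the test in Section IV-B uses only the round number, the current view and the latest message. ∎

The largest canonical correlation equals one when a direction is shared. For independent views, it tends to zero as $N/M$ grows. So this much memory is needed even to separate those two extremes.

## VI. Conclusions

We determined the communication cost of SCoS, up to constant factors, for a fixed number of sufficiently tall noiseless Gaussian views and any fixed number of rounds. The cost does not grow with the ambient dimension, and its behavior changes at $L=\sqrt M$. Below that value, a power method on signs is optimal. Above it, one round of comparisons of row energies is optimal.

We did not optimize the dependence on the number of views. For a growing number of rounds, our bounds match up to powers of $T$ only when $L\le c_K^T\sqrt M$. The lower bound also applies to a fusion center that holds no view, but we do not know whether it is tight there.

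## References

[1] P. A. Karakasis and N. D. Sidiropoulos, "Subspace clustering of subspaces: Unifying canonical correlation analysis and subspace clustering," arXiv:2509.18653, 2025.

[2] C. Hovine and A. Bertrand, "MAXVAR-based distributed correlation estimation in a wireless sensor network," *IEEE Trans. Signal Process.*, 2022.

[3] G. Li, Q. Liu, and Y. Gu, "Rigorous restricted isometry property of low-dimensional subspaces," *Appl. Comput. Harmon. Anal.*, 2020.

[4] A. A. Sherstov and A. A. Storozhenko, "The communication complexity of approximating matrix rank," *FOCS*, 2024.

[5] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," *COLT*, 2019.

[6] M. Sağlam and G. Tardos, "On the communication complexity of sparse set disjointness and exists-equal problems," *FOCS*, 2013.

[7] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019.

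[8] K. R. Sahasranand and H. Tyagi, "Communication complexity of distributed high dimensional correlation testing," *IEEE Trans. Inf. Theory*, 2021.

[9] B. Klartag and O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," *STOC*, 2011.

[10] D. Grier, H. Pashayan, and L. Schaeffer, "Sample-optimal classical shadows for pure states," *Quantum*, 2024.

[11] V. Guruswami and K. Onak, "Superlinear lower bounds for multipass graph processing," *Algorithmica*, 2016.

[12] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[13] P. Kacham and D. P. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," *NeurIPS*, 2023.

[14] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," *FOCS*, 2017.

[15] U. Girish, M. Sinha, A. Tal, and K. Wu, "Fourier growth of communication protocols for XOR functions," *FOCS*, 2023.

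[16] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

[17] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, 1973.

[18] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, 2015.
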